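# A Short Proof of the Restricted Isometry Property for Quadrature Compressive Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quadrature compressive sampling (QuadCS) acquires sparse radar echoes below the Nyquist rate. Its recovery guarantee rests on a theorem of Xi, Chen and Liu, according to which $\mathcal O(\delta^{-1}K^2\log(N/K))$ measurements give the restricted isometry property of order $K$ and level $\delta$ for any orthogonal dictionary. This paper shows that the theorem is false as printed and gives a short proof of the corrected statement. The factor $32\delta^{-1}$ in the printed condition becomes $8\kappa(1+\delta)\delta^{-2}$, where $\kappa$ is the peak-to-average power ratio of the waveform. Deterministic examples show that neither the power of $\kappa$ nor that of $\delta^{-1}$ can be lowered. For $\kappa=1$ and $\delta\ge1/3$, the printed theorem is recovered with all its constants. The proof is self-contained and has two steps: conditioning on all chips but one, and testing the matrix on a single random sparse vector.**

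***Index Terms*—Compressive sampling, Concentration inequality, Peak-to-average power ratio, Quadrature sampling, Restricted isometry property.**

## I. Introduction

Wideband radar receivers must digitize a large bandwidth even when the scene holds few targets. The quadrature compressive sampling (QuadCS) system of Xi, Chen and Liu [1] lowers the rate by mixing the echo with a random chipping sequence, as in random demodulation [2], and sampling a narrow band of the product. It is described by an $M\times N$ random matrix $\hat{\mathbf M}$. The main theorem of [1] asserts that, for an orthogonal dictionary, $\hat{\mathbf M}$ has the restricted isometry property (RIP) of order $K$ and level $\delta$ with probability exceeding $1-\eta$ whenever

$$M\ge 32\,\delta^{-1}K\left(K\log(eN/K)+2\log K+\log(\eta^{-1})+6.08\right).\tag{1}$$

The argument in [1] uses Talagrand's inequality, a passage from median to mean, and polarization. Two other routes to the RIP of such matrices are known. The closest earlier result is that of Zhang, Gan, Sun and Ling [3, Theorem III.2] on randomly modulated tight frames. In our notation it requires $M\ge c\,\kappa\delta^{-2}K\log^2K\log^2N$, where $\kappa$ measures the peaks of the dictionary and $c$ is an unspecified constant. This is the better order for large $K$, but it rests on the chaining theorem of [4]. The more elementary route gives a bound quadratic in $K$ by combining the Hanson–Wright inequality [5] with the covering argument of [6]. The recent proofs of that inequality [7], [8] proceed by Gaussian comparison and diagonalization.

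In this paper, we give a proof that needs none of these tools. We do not prove (1) in its printed generality, because it is false. The contributions are as follows. i) We prove that

$$M\ge 8\kappa(1+\delta)\,\delta^{-2}K\left(K\log(eN/K)+\log(\eta^{-1})\right)\tag{2}$$

suffices for every orthogonal dictionary. The dependence on $K$, $N$ and $\eta$ is no worse than in (1). ii) We deduce that (1) itself suffices when $\kappa\le4\delta/(1+\delta)$. iii) We give counterexamples to (1), which also show that the factor $\kappa\delta^{-2}$ is necessary up to a logarithm.

Both steps of the proof have antecedents. The first is an instance of Chatterjee's method [9, Theorem 1.5], which bounds a moment generating function through a differential inequality. The hyperbolic tangent identity we use appears in his treatment of spin systems. Here the tight-frame structure closes the inequality in one line. The second step detects an extreme eigenvalue with a random vector, an idea used by Dixon [10]. Averaging in place of covering also underlies [11].

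Section II sets up the model, Section III proves the theorem, Section IV gives the counterexamples, and Section V concludes. The two lemmas are proved in full in the Appendix.

Throughout, indices run from $0$ to $N-1$, $j=\sqrt{-1}$, and logarithms are natural. We write $(\cdot)^*$ for the complex conjugate and $(\cdot)^{\mathrm H}$ for the conjugate transpose. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

## II. Measurement Model

### A. Frequency-Domain Representation

Let $T$ be the observation interval, $B$ the signal bandwidth and $B_{cs}\le B$ the compressive bandwidth, so that $N=BT$ and $M=B_{cs}T\le N$. The chips $\varepsilon_0,\dots,\varepsilon_{N-1}$ are independent and equal $\pm1$ with equal probability. The matrix of [1, (34)–(37)] is

$$\hat{\mathbf M}=\mathbf R\hat{\mathbf P}\hat{\mathbf Y},\qquad \hat p_{ln}=N^{-1/2}\sum_k\varepsilon_ke^{-j2\pi(l-n)k/N}.$$

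Here $\mathbf R$ is $M^{-1/2}$ times the $M$ central rows of $\mathbf I_N$. As in [1], the dictionary matrix $\hat{\mathbf Y}\in\mathbb C^{N\times N}$ satisfies $\hat{\mathbf Y}^{\mathrm H}\hat{\mathbf Y}=\mathbf I_N$.

Let $\mathbf F$ be the unitary matrix with entries $F_{lk}=N^{-1/2}e^{-j(-\pi+2\pi l/N)k}$, and let $\mathbf D=\mathrm{diag}(\varepsilon_0,\dots,\varepsilon_{N-1})$. Comparing entries gives $\hat{\mathbf P}=\sqrt N\,\mathbf F\mathbf D\mathbf F^{\mathrm H}$. Hence

$$\hat{\mathbf M}=\boldsymbol\Phi\mathbf D\boldsymbol\Psi,\qquad \boldsymbol\Phi=\sqrt N\,\mathbf R\mathbf F,\qquad\boldsymbol\Psi=\mathbf F^{\mathrm H}\hat{\mathbf Y},\tag{3}$$

which is the form studied in [3]. The matrix $\boldsymbol\Psi$ is unitary. The matrix $\boldsymbol\Phi$ has orthogonal rows and entries of modulus $M^{-1/2}$, so

$$\boldsymbol\Phi\boldsymbol\Phi^{\mathrm H}=\frac NM\mathbf I_M,\qquad \mathbf W:=\boldsymbol\Phi^{\mathrm H}\boldsymbol\Phi-\mathbf I_N\ \text{ has zero diagonal}.\tag{4}$$

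### B. Peak-to-Average Power Ratio

The columns of $\boldsymbol\Psi$ are the dictionary elements in the time domain. Define

$$\kappa=N\max_{l,n}|\Psi_{ln}|^2\in[1,N].$$

For even $N$ and waveform samples $\tilde s_0[0],\dots,\tilde s_0[N-1]$, the waveform-matched dictionary [1, (45)] gives $\Psi_{ln}=\tilde s_0[(l-n)\bmod N]$. Thus $\kappa$ is the peak-to-average power ratio of the waveform over the observation interval. It equals $1$ for a constant-envelope waveform that fills the interval.

### C. Restricted Isometry Constant

Put $\mathbf H=\hat{\mathbf M}^{\mathrm H}\hat{\mathbf M}-\mathbf I_N$. For $1\le K\le N$, the restricted isometry constant $\delta_K$ is the largest value of $\big|\|\hat{\mathbf M}\mathbf v\|_2^2-1\big|=|\mathbf v^{\mathrm H}\mathbf H\mathbf v|$ over $K$-sparse unit vectors $\mathbf v\in\mathbb C^N$. Equivalently,

$$\delta_K=\max_{|\Lambda|=K}\|\mathbf H_\Lambda\|_2,\tag{5}$$

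where $\mathbf H_\Lambda$ is the principal submatrix indexed by $\Lambda$.

## III. Restricted Isometry Property of the QuadCS System

The first lemma says that a fixed signal is rarely distorted by random chips.

**Lemma 1**: *Let $\mathbf x\in\mathbb C^N$ be a unit vector and let $\rho\ge(N/M)\|\mathbf x\|_\infty^2$. For every $t>0$,*

$$\mathbb P\left\{\left|\|\boldsymbol\Phi\mathbf D\mathbf x\|_2^2-1\right|\ge t\right\}\le2\exp\left(-\frac{t^2}{4\rho(1+t)}\right).$$

***Proof***: See Appendix A.

The second lemma says that, for fixed chips, a random signal has a definite chance of suffering nearly the worst distortion.

**Lemma 2**: *Fix the chips. Draw a set $\Lambda$ of $K$ indices uniformly at random, and then draw $\mathbf v$ uniformly from the complex unit vectors supported in $\Lambda$. Then*

$$\mathbb P\left\{|\mathbf v^{\mathrm H}\mathbf H\mathbf v|\ge\tfrac78\delta_K\right\}\ge16^{1-K}\binom NK^{-1}.$$

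***Proof***: See Appendix B.

The theorem follows by estimating one probability in both ways.

**Theorem**: *Let $\hat{\mathbf Y}$ be unitary, $1\le K\le N$ and $\delta,\eta\in(0,1)$. If (2) holds, then $\delta_K\le\delta$ with probability exceeding $1-\eta$.*

**Proof**: Draw $\mathbf v$ as in Lemma 2, independently of the chips. The unit vector $\mathbf x=\boldsymbol\Psi\mathbf v$ satisfies $N\|\mathbf x\|_\infty^2\le\kappa\|\mathbf v\|_1^2\le\kappa K$. Apply Lemma 2 given the chips, and Lemma 1 given $\mathbf v$ with $\rho=\kappa K/M$ and $t=7\delta/8$. Since $(7/8)^2>3/4$,

$$\frac{\mathbb P\{\delta_K>\delta\}}{16^{K-1}\binom NK}\le\mathbb P\left\{|\mathbf v^{\mathrm H}\mathbf H\mathbf v|\ge\tfrac78\delta\right\}\le2\exp\left(-\frac{3M\delta^2}{16\kappa K(1+\delta)}\right).\tag{6}$$

It remains to check the constants. Put $L=\log(eN/K)\ge1$. By (2), (6) and $\binom NK\le e^{KL}$,

$$\mathbb P\{\delta_K>\delta\}\le2\cdot16^{K-1}e^{-KL/2}\,\eta^{3/2}.$$

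Condition (2) also gives $N\ge M\ge16K^2L$, that is, $e^L\ge16eKL$. Hence $L>3$, and so $e^L>128K$. Thus $e^{L/2}>2$ if $K=1$, and $e^{L/2}>16$ if $K\ge2$. In both cases $\mathbb P\{\delta_K>\delta\}\le\eta^{3/2}<\eta$. ■

We now compare the Theorem with (1) and express it in terms of bandwidth.

***Corollary 1***: *For unitary $\hat{\mathbf Y}$, $1\le K\le N$ and $\delta,\eta\in(0,1)$, each of the following implies $\mathbb P\{\delta_K\le\delta\}>1-\eta$:*

*a) condition (1) with $32\delta^{-1}$ replaced by $16\kappa\delta^{-2}$;*

*b) condition (1) as printed, together with $\kappa\le4\delta/(1+\delta)$;*

*c) $B_{cs}\ge8\kappa(1+\delta)\delta^{-2}(K/T)\left(K\log(eBT/K)+\log(\eta^{-1})\right)$.*

***Proof***: Each condition implies (2). ■

For $\kappa=1$, part b) is the theorem of [1] for all $\delta\ge1/3$. This range is enough for sparse recovery, since $\delta_{2K}<4/\sqrt{41}\approx0.62$ guarantees that $l_1$-minimization recovers every $K$-sparse vector [12, Theorem 6.12]. For bounded $\kappa$ and fixed $\delta$ and $\eta$, part c) confirms the rate $B_{cs}=\mathcal O((K^2/T)\log(BT/K))$ announced in [1].

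## IV. Necessity of the Corrections

This section is not needed for the proof of the Theorem. It shows that (1) has to be changed.

### A. Deterministic Lower Bounds

Part a) below is a form of Welch's bound [13], and part b) uses a Zadoff–Chu code [14].

**Proposition**: *Let $N=2M$.*

*a) For every dictionary and every chipping sequence, $\delta_2\ge1/(2\sqrt M)$.*

*b) For every divisor $d$ of $N$, there is an orthogonal waveform-matched dictionary with $\kappa=d$ such that $\delta_2\ge(2/\pi)\sqrt{\kappa/N}$ for every chipping sequence.*

**Proof**: By (5), every entry of $\mathbf H$ has modulus at most $\delta_2$.

a) The kernel of $\hat{\mathbf M}$ has dimension at least $M$, so $-1$ is an eigenvalue of $\mathbf H$ of multiplicity at least $M$. Hence $N^2\delta_2^2\ge\|\mathbf H\|_F^2\ge M$.

b) Let $J=N/d$. Set $\tilde s_0[kd]=J^{-1/2}e^{j\pi k(k+J)/J}$ for $0\le k<J$, and let all other samples vanish. The exponential has period $J$ in $k$. Two cyclic shifts of $\tilde s_0$ have disjoint supports unless they differ by a multiple $md$ of $d$. In that case their inner product is proportional to $\sum_{k=0}^{J-1}e^{j2\pi km/J}$, which vanishes for $0<m<J$. So $\boldsymbol\Psi$ is unitary and $\kappa=d$.

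Group the indices by their residues modulo $d$. Then $\mathbf D\boldsymbol\Psi$ is block diagonal with unitary $J\times J$ blocks, and $\mathbf H=(\mathbf D\boldsymbol\Psi)^{\mathrm H}\mathbf W(\mathbf D\boldsymbol\Psi)$. Corresponding blocks of $\mathbf H$ and $\mathbf W$ therefore have equal Frobenius norms. The block of $\mathbf W$ with rows $\equiv0$ and columns $\equiv1$ contains $J$ entries of the form $W_{l,l+1}$, with indices modulo $N$. Each has modulus

$$\frac1M\left|\sum_{m=0}^{M-1}e^{j2\pi m/N}\right|=\frac1{M\sin(\pi/N)}\ge\frac2\pi.$$

Hence $J^2\delta_2^2\ge4J/\pi^2$. ■

### B. Counterexamples to the Printed Condition

Take $N=2M$, $K=2$ and $\eta=1/2$. The right side of (1) is then less than $32\delta^{-1}(4\log M+21)$.

- Let $M=10^8$ and $\delta=4\times10^{-5}$. Then (1) holds, but part a) gives $\delta_2\ge5\times10^{-5}$ for every dictionary.
- Let $M=10^4$ and $\delta=1/2$. Then (1) holds, but part b) with $d=N$ gives $\delta_2\ge2/\pi$. The waveform is an impulse, whose spectrum is exactly flat.

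In both examples the event $\delta_2\le\delta$ has probability zero.

More generally, suppose that (1) becomes sufficient when $32\delta^{-1}$ is replaced by some $C(\kappa,\delta)$. In part b), take $\delta=\frac12\sqrt{\kappa/N}$, so that $M=\kappa\delta^{-2}/8$. Since $\delta_2>\delta$ always, the modified condition must fail. At these parameters, therefore,

$$C(\kappa,\delta)>\frac{\kappa\delta^{-2}}{8\left(4\log(\kappa\delta^{-2})+21\right)}.$$

Letting $N\to\infty$ with $d=N$ or $d=1$ excludes every factor $c\,\kappa^a\delta^{-b}$ with $a<1$ or $b<2$, respectively.

The two failures can be traced to two steps in [1]. The derivation of (A.10) there infers $|f^2-m_f^2|\le\varepsilon$ from $|f-m_f|\le\sqrt\varepsilon$. This is invalid for a median $m_f$ near $1$, and it produces $\delta^{-1}$ in place of $\delta^{-2}$. In (B.1)–(B.2) there, the norm of the circulant matrix, which equals $\sqrt N\|\boldsymbol\Psi\mathbf v\|_\infty$, is evaluated without the factor $\sqrt N$. This hides the dependence on $\kappa$.

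## V. Conclusions and Discussions

The QuadCS matrix has the RIP with $\mathcal O(\kappa\delta^{-2}K^2\log(eN/K))$ measurements at any fixed confidence level, and the proof reduces to the two inequalities in (6). The result keeps the dependence on $K$, $N$ and $\eta$ claimed in [1] and corrects the dependence on the level and the waveform. For waveform design, it shows that a flat spectrum is not enough: the energy must also be spread in time.

The proof uses nothing about $\boldsymbol\Phi$ beyond (4). It therefore also covers an arbitrary set of $M$ frequency bins and the integrate-and-dump sampler of [2]. It does not reach the nearly linear dependence on $K$ obtained by chaining in [3].

## Appendix

### A. Proof of Lemma 1

Put $\mathbf z=\mathbf D\mathbf x$, $r=N/M$ and $b_l=\mathrm{Re}\{x_l^*(\mathbf W\mathbf z)_l\}$. The quantity to be bounded is

$$f=\|\boldsymbol\Phi\mathbf z\|_2^2-1=\mathbf z^{\mathrm H}\mathbf W\mathbf z=\sum_l\varepsilon_lb_l.$$

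By (4), $\|\mathbf W\mathbf z\|_2^2=(r-2)\|\boldsymbol\Phi\mathbf z\|_2^2+1$, and so

$$\sum_lb_l^2\le\|\mathbf x\|_\infty^2\left(r-1+(r-2)f\right).\tag{A.1}$$

Let $\varphi(\theta)=\log\mathrm E[e^{\theta f}]$, and let $\mathrm E_\theta$ denote expectation when each chipping sequence has probability proportional to $e^{\theta f}$. Since $\mathbf W$ is Hermitian with zero diagonal, neither $b_l$ nor $f-2\varepsilon_lb_l$ involves $\varepsilon_l$. Given the other chips, the values $\varepsilon_l=\pm1$ therefore have weights proportional to $e^{\pm2\theta b_l}$, and the mean of $\varepsilon_l$ is $\tanh(2\theta b_l)$. Hence

$$\varphi'(\theta)=\mathrm E_\theta[f]=\mathrm E_\theta\Big[\sum_lb_l\tanh(2\theta b_l)\Big].$$

Using $|\tanh u|\le|u|$, then (A.1), and then $|r-2|\le r$, we obtain

$$|\varphi'(\theta)|\le2\rho|\theta|\left(1+|\varphi'(\theta)|\right).\tag{A.2}$$

Let $\lambda=t/(2\rho(1+t))$. For $|\theta|\le\lambda$, (A.2) gives $|\varphi'(\theta)|\le t$. Substituting this into the right side of (A.2) gives $|\varphi'(\theta)|\le t|\theta|/\lambda$. Since $\varphi(0)=0$, integration yields $\varphi(\pm\lambda)\le\lambda t/2$. By Markov's inequality,

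$$\mathbb P\{|f|\ge t\}\le e^{-\lambda t}\left(e^{\varphi(\lambda)}+e^{\varphi(-\lambda)}\right)\le2e^{-\lambda t/2}.\qquad■$$

### B. Proof of Lemma 2

With probability at least $\binom NK^{-1}$, the set $\Lambda$ attains the maximum in (5). Condition on such a set, and let $\mathbf u$ be a unit eigenvector of $\mathbf H_\Lambda$ with eigenvalue $\pm\delta_K$. Regarding $\mathbf v$ as a vector in $\mathbb C^\Lambda$, write $\mathbf v=\alpha\mathbf u+\mathbf w$ with $\mathbf w\perp\mathbf u$. Then

$$|\mathbf v^{\mathrm H}\mathbf H_\Lambda\mathbf v|=\left|\pm\delta_K|\alpha|^2+\mathbf w^{\mathrm H}\mathbf H_\Lambda\mathbf w\right|\ge(2|\alpha|^2-1)\,\delta_K.$$

This is at least $7\delta_K/8$ when $|\alpha|^2\ge15/16$.

In any orthonormal basis, the squared moduli of the coordinates of a uniform unit vector in $\mathbb C^K$ are distributed as $K$ independent standard exponential variables divided by their sum. They are thus uniform on the $(K-1)$-dimensional simplex. The event $|\alpha|^2\ge15/16$ is a corner of this simplex, similar to the whole with ratio $1/16$. Its probability is $16^{1-K}$. ■

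## References

[1] F. Xi, S. Chen, and Z. Liu, "Quadrature compressive sampling for radar signals," arXiv:1401.1346, 2014.

[2] J. A. Tropp, J. N. Laska, M. F. Duarte, J. K. Romberg, and R. G. Baraniuk, "Beyond Nyquist: efficient sampling of sparse bandlimited signals," *IEEE Trans. Inf. Theory*, vol. 56, no. 1, pp. 520–544, 2010.

[3] P. Zhang, L. Gan, S. Sun, and C. Ling, "Modulated unit-norm tight frames for compressed sensing," *IEEE Trans. Signal Process.*, vol. 63, no. 15, pp. 3974–3985, 2015; arXiv:1411.7630.

[4] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, no. 11, pp. 1877–1904, 2014.

[5] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, no. 82, pp. 1–9, 2013.

[6] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, no. 3, pp. 253–263, 2008.

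[7] I. Ziemann, "An elementary proof of the Hanson–Wright inequality," arXiv:2509.00881, 2025.

[8] M. Skórski, "A sharp Hanson–Wright inequality by diagonal tilting," arXiv:2612.51047.

[9] S. Chatterjee, "Stein's method for concentration inequalities," *Probab. Theory Related Fields*, vol. 138, pp. 305–321, 2007.

[10] J. D. Dixon, "Estimating extremal eigenvalues and condition numbers of matrices," *SIAM J. Numer. Anal.*, vol. 20, no. 4, pp. 812–814, 1983.

[11] R. I. Oliveira, "The lower tail of random quadratic forms with applications to ordinary least squares," *Probab. Theory Related Fields*, vol. 166, pp. 1175–1194, 2016.

[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. New York: Birkhäuser, 2013.

[13] L. R. Welch, "Lower bounds on the maximum cross correlation of signals," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 397–399, 1974.

[14] D. Chu, "Polyphase codes with good periodic correlation properties," *IEEE Trans. Inf. Theory*, vol. 18, no. 4, pp. 531–532, 1972.
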